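# The Sharp Regularization Threshold for Kernel Shape Tests under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity and convexity of a function observed through payoffs can be tested from the derivatives of a kernel ridge estimator. Sen (2025) justifies a one-sided Wald test of this kind for a fixed penalty, a fixed grid, and strong-mixing coefficients of order $k^{-\gamma}$ with $\gamma>2$. We determine how fast the penalty may vanish. For every $\gamma>1$, the chi-bar-square calibration is uniformly valid for penalties $T^{-a}$ with
$$a<a^\star(\gamma)=\min\Big\{\frac{\gamma-1}{\gamma+1},\ \frac12\Big\},$$
whereas for $a>a^\star(\gamma)$ the probability of a false rejection can tend to one. Below the same threshold, a maximum test is valid on grids of any polynomial size. In periodic nonparametric regression, this gives a minimax-optimal test of the unregularized function on a whole region. For a derivative of order $r$ of an $s$-smooth function of $d$ variables, the optimal rate is $T^{-(s-r)/(2s+d+d/\gamma)}$. It is polynomially slower than under independence and has no logarithmic factor.

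## 1 Introduction

When a fitted risk premium turns downward, is the cause the premium itself or the penalty used to fit it? Ridge regularization changes the shape of its target. If the penalty is held fixed, more data only locate the altered shape more precisely. A test of the economic function must therefore let the penalty vanish. But a small penalty gives individual dates high leverage, and in a persistent series one long episode, observed or missed, can then decide the outcome.

Sen (2025, Section 4.3) tests derivative inequalities for a function in a reproducing kernel Hilbert space (RKHS) that is observed through linear payoffs. The main theorem there gives a chi-bar-square limit for a one-sided Wald statistic, and is accompanied by size control at each fixed null law and consistency against each fixed violation. The data are bounded, stationary and strongly mixing with exponent $\gamma>2$. The penalty and the grid do not change with the sample size.

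We strengthen this theorem in the same framework. Theorem 4.1 needs only $\gamma>1$, holds uniformly over laws, and allows the leverage to grow like $T^a$ for any $a<a^\star(\gamma)$. It also covers polynomially large grids through a maximum statistic. The only change to the Wald statistic is that Parzen weights replace Bartlett weights. Theorem 4.2 shows that the exponent cannot be raised. Beyond $(\gamma-1)/(\gamma+1)$ the obstacle is a persistent regime that the sample never visits, and it affects every test with comparable power. Beyond $1/2$ the obstacle is the second-order bias of the estimator. Theorem 5.1 then obtains the exact minimax rate for testing the shape of a regression function under strong mixing alone.

The inequality null and its calibration go back to Kudo (1963) and Wolak (1989). For independent data, Hable (2012) treats kernel estimators with a nonvanishing penalty, and Singh and Vijaykumar (2023) obtain uniform inference with a vanishing one. Belloni et al. (2015) develop the corresponding series theory. The $\sqrt T$ barrier for misspecified least squares is known under independence; see Chang, Kuchibhotla and Rinaldo (2023). For time series, Chen and Christensen (2015) use $\beta$-mixing regressors and martingale-difference errors, and Li and Liao (2020) use a strong approximation for mixingales of slowly growing dimension. We assume neither $\beta$-mixing nor any martingale structure or correct specification.

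Rate-optimal shape tests under independence are due to Dümbgen and Spokoiny (2001), Chetverikov (2019) and Breunig and Chen (2024), among others. Those tests adapt to smoothness, which ours does not. Under strong mixing, Hansen (2008) recovers the uniform estimation rates of the independent case by also bounding joint densities. We have not found the threshold $a^\star$, or the minimax rate without such a bound, in earlier work.

Our Gaussian approximation combines the smooth maximum of Chernozhukov, Chetverikov and Kato (2013) with Lindeberg's method, which Rio (1995) adapted to strong mixing. Existing approximations for maxima of dependent sums use $\beta$-mixing (Chernozhukov, Chetverikov and Kato, 2019), physical dependence (Zhang and Wu, 2017), or strong mixing at an exponential-type rate (Chang, Chen and Wu, 2024). The observation that permits polynomial strong mixing here is that the derivatives of the smooth maximum define bounded Hilbert-space elements. A single covariance inequality then serves the whole grid. We also borrow tapered blocks from Künsch (1989) and Paparoditis and Politis (2001), the trace method from Ahlswede and Winter (2002) and Minsker (2017), and Markov chains with long holding times from Doukhan, Massart and Rio (1994).

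Section 2 sets out the framework. Section 3 approximates the distribution of the estimator, and Section 4 gives the tests and the threshold. Section 5 treats the unregularized function, and Section 6 concludes. All proofs are in the Appendix.

## 2 General framework

**Notation.** We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. Inequalities between vectors are coordinatewise. The law of the data, the penalty and the grid may all depend on $T$, while the constants in the assumptions do not. The limits below are therefore uniform over configurations that share those constants. The symbol $\lesssim$ hides a factor depending only on such fixed constants.

### 2.1 Payoffs and the regularized target

Let $\mathcal H$ be a separable RKHS. At dates $t=1,\dots,T$ we observe $\zeta_t=(\psi_t,Y_t)\in\mathcal H\times\mathbb R$, and a function $h$ generates the payoff $\langle h,\psi_t\rangle$. Put $\Sigma=E\,\psi_t\otimes\psi_t$ and $\mu=E\,Y_t\psi_t$, with sample averages $\hat\Sigma$ and $\hat\mu$. For $\lambda>0$, define
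$$\Sigma_\lambda=\Sigma+\lambda I,\qquad \hat\Sigma_\lambda=\hat\Sigma+\lambda I,\qquad h_\lambda=\Sigma_\lambda^{-1}\mu,\qquad \hat h=\hat\Sigma_\lambda^{-1}\hat\mu .$$

Let $\phi_j\ne0$ represent the signed derivative at the $j$th grid point, so that $\langle h,\phi_j\rangle=\pm\partial^{\boldsymbol\alpha}h(x_j)$ for $j\le n$. Set
$$\theta_j=\langle h_\lambda,\phi_j\rangle,\qquad \hat\theta_j=\langle\hat h,\phi_j\rangle,\qquad U=\sqrt T(\hat\theta-\theta).$$
The null hypothesis is $\theta\ge0$.

With residuals $e_t=Y_t-\langle h_\lambda,\psi_t\rangle$ and $\hat e_t=Y_t-\langle\hat h,\psi_t\rangle$, the population and feasible scores are
$$g_{t,j}=\langle\Sigma_\lambda^{-1}\phi_j,\ e_t\psi_t-\lambda h_\lambda\rangle,\qquad \hat g_{t,j}=\langle\hat\Sigma_\lambda^{-1}\phi_j,\ \hat e_t\psi_t-\lambda\hat h\rangle .$$
The long-run covariance is $\Omega=\sum_{k\in\mathbb Z}E\,g_0g_k^\top$, and $\sigma_j^2=\Omega_{jj}$. For an integer bandwidth $L$, let $\chi(t)=(1-|t|/L)_+$ and
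$$\hat\Omega=\frac1{T\sum_{t\in\mathbb Z}\chi(t)^2}\sum_{u\in\mathbb Z}\Big(\sum_{t=1}^T\chi(t-u)\hat g_t\Big)\Big(\sum_{t=1}^T\chi(t-u)\hat g_t\Big)^{\!\top}.\tag{2.1}$$
This is the lag-window estimator with discrete Parzen weights. We write $\hat\sigma_j^2=\hat\Omega_{jj}$.

### 2.2 Assumptions

**Assumption 1 (Boundedness).** The variables $\psi_t$ and $Y_t$ are bounded. The numbers $D\ge1$ and $R>0$, which may depend on $T$, satisfy $\|\Sigma_\lambda^{-1/2}\psi_t\|^2\le D$ and $|e_t|\le R$ almost surely.

**Assumption 2 (Stationarity and mixing).** The process $(\zeta_t)$ is strictly stationary, with strong-mixing coefficients $\alpha(k)\le c_\alpha k^{-\gamma}$ for $k\ge1$.

**Assumption 3 (Growth).** We have $\gamma>1$, $n\le T^{C_0}$ and $D\le C_0T^a$, where $0\le a<a^\star(\gamma)$. The bandwidth is $L=\lfloor T^\ell\rfloor$ with
$$\max\Big\{\frac1{1+\gamma},\frac a2\Big\}<\ell<\frac{1-a}2.\tag{2.2}$$

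**Assumption 4 (Nondegeneracy).** For some $c_0>0$ and all $j$, $\sigma_j^2\ge c_0R^2\|\Sigma_\lambda^{-1/2}\phi_j\|^2$.

We call $D$ the leverage. If $\|\psi_t\|\le\kappa$, one can always take $D=\max\{1,\kappa^2/\lambda\}$, so every $\lambda\ge T^{-a}$ is covered. Smooth kernels can have much lower leverage and then allow smaller penalties, as in Section 5. The interval (2.2) is nonempty exactly when $a<a^\star(\gamma)$. For $\gamma>3$, the choice $\ell=1/4$ works throughout the admissible range. For a fixed law, penalty and grid, Assumption 4 says only that $\Omega$ has a positive diagonal.

## 3 Asymptotic distribution of the estimator

Let $\tau_j=\max\{\sigma_j,\ R\|\Sigma_\lambda^{-1/2}\phi_j\|\}$. Under Assumption 4 this is comparable to $\sigma_j$.

**Proposition 3.1 (Uniform linearization).** Under Assumptions 1–3, for some $c>0$,
$$\max_{j\le n}\ \tau_j^{-1}\Big|U_j-T^{-1/2}\sum_{t=1}^Tg_{t,j}\Big|=O_p(T^{-c}).$$

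**Proposition 3.2 (Long-run covariance).** Under Assumptions 1–3, for some $c>0$,
$$\max_{j,k\le n}\ (\tau_j\tau_k)^{-1}|\hat\Omega_{jk}-\Omega_{jk}|=O_p(T^{-c}).$$

For random vectors in $\mathbb R^n$, write $X\approx X'$ if, for some $c>0$,
$$\sup_{y\in\mathbb R^n}\big\{P(X\le y)-P(X'\le y+T^{-c}\tau)\big\}\le o(1),$$
and the same holds with $X$ and $X'$ exchanged. Let $G\sim N(0,\Omega)$ and, given the data, $\hat G\sim N(0,\hat\Omega)$. For $\hat G$, probabilities are conditional on the data and $o(1)$ is read as $o_p(1)$.

**Theorem 3.3 (Gaussian approximation on growing grids).** Under Assumptions 1–3, $U\approx G$, $-U\approx G$ and $\hat G\approx G$. If Assumption 4 also holds, the distribution functions of $U$, $-U$ and $\hat G$ differ from that of $G$ by $o_p(1)$, uniformly on $\mathbb R^n$.

## 4 Statistical inference for shape properties

### 4.1 Validity below the threshold

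Fix a level $\delta\in(0,1/2)$ and define
$$W_T=T\min_{y\ge0}\,(\hat\theta-y)^\top\hat\Omega^{-1}(\hat\theta-y),\qquad M_T=\max_{j\le n}\frac{-\sqrt T\,\hat\theta_j}{\hat\sigma_j}.$$
Let $\bar\chi^2(\Omega)$ denote the chi-bar-square variable $\min_{y\ge0}(G-y)^\top\Omega^{-1}(G-y)$. The *Wald test* rejects when $W_T$ exceeds the $(1-\delta)$-quantile of $\bar\chi^2(\hat\Omega)$. The *maximum test* rejects when $M_T$ exceeds the conditional $(1-\delta)$-quantile of $\max_j\hat G_j/\hat\sigma_j$.

**Theorem 4.1 (Shape tests with a vanishing penalty).** Suppose Assumptions 1–4 hold.

1. Let $n$ be fixed, and let the eigenvalues of the correlation matrix of $\Omega$ be bounded away from zero. If $\theta=0$, then
$$P(W_T>x)-P(\bar\chi^2(\Omega)>x)\to0\qquad\text{for every }x>0.$$
The Wald test rejects with probability $\delta+o(1)$ if $\theta=0$, and at most $\delta+o(1)$ if $\theta\ge0$. Its power tends to one if $\max_j(-\sqrt T\theta_j/\sigma_j)\to\infty$.

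2. For any $n\le T^{C_0}$, and with $\Omega$ possibly singular, the maximum test has the same two size properties. Its power tends to one if $\max_j(-\sqrt T\theta_j/\sigma_j)-\sqrt{2\log n}\to\infty$.

3. If $D$ is bounded, Part 1 also holds with Bartlett weights and any bandwidth $L\to\infty$ with $L=o(T^{1/3})$, in place of (2.1) and (2.2).

Part 3 contains the theorem of Sen (2025) as the case of a fixed law, penalty and grid with $\gamma>2$ and $L=o(T^{1/4})$.

The size bounds pass to an unregularized target $\theta^\ast$ whenever a bound $\max_j|\theta_j-\theta_j^\ast|\le B$ is available. One replaces each $\hat\theta_j$ by $\hat\theta_j+B$. This leaves $U$ unchanged, and $\theta^\ast\ge0$ implies $\theta_j+B\ge0$ for all $j$.

### 4.2 Failure above the threshold

For $n=1$, both tests reject when $\sqrt T\hat\theta<-z_{1-\delta}\hat\sigma$, where $z_{1-\delta}$ is the standard normal quantile.

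**Theorem 4.2 (Sharpness).** Let $\mathcal H$ be infinite-dimensional, $n=1$, $\gamma>0$ and $c_\alpha>0$. Let $\lambda=T^{-a}$ with $a\ge0$ and $a>a^\star(\gamma)$. There are laws with $\|\psi_t\|\le1$, $|Y_t|\le1$ and $\theta=0$ that satisfy Assumptions 1, 2 and 4 with $D\le T^a$, and under which the rejection probability tends to one. This holds for every bandwidth sequence, with Parzen or Bartlett weights. More precisely:

1. If $a>(\gamma-1)/(\gamma+1)$, the law of the sample can be chosen within $o(1)$ in total variation of an i.i.d. law for which $D=1$ and $\sqrt T\theta/\sigma\to-\infty$.
2. If $a>1/2$, the data can be chosen i.i.d.

By Part 1, beyond $(\gamma-1)/(\gamma+1)$ no test can have both the size and the power guarantees of Theorem 4.1. For $\gamma<1$ this is already so at a fixed penalty. In both constructions $\mu=0$, so the failure is not caused by regularization bias.

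## 5 Testing the unregularized function

Let $\mathcal P$ be the class of strictly stationary processes $(X_t,Y_t)$ with $\alpha(k)\le c_\alpha k^{-\gamma}$ such that $X_t$ is uniform on the torus $\mathbb R^d/\mathbb Z^d$, $|Y_t|\le1$, and $h(x)=E[Y_t\mid X_t=x]$ lies in a fixed centered ball of the Hölder space $C^s$. Fix a closed cube $\mathcal Z$ with nonempty interior and a multi-index $\boldsymbol\alpha$ of order $r<s$. We test
$$H_0:\ \min_{\mathcal Z}\partial^{\boldsymbol\alpha}h\ge0\qquad\text{against}\qquad H_1(\rho):\ \min_{\mathcal Z}\partial^{\boldsymbol\alpha}h\le-\rho .$$

Let $\mathcal H$ be the periodic Sobolev space with $\|f\|^2=\sum_{k\in\mathbb Z^d}(1+|2\pi k|^{2q})|f_k|^2$, where $f_k$ are the Fourier coefficients and $q>s+d+1$ is an integer. Let $\psi_t$ represent evaluation at $X_t$, and take a regular grid of mesh at most $1/T$ in $\mathcal Z$ with $O(T^d)$ points. Set
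$$b=T^{-1/(2s+d+d/\gamma)},\qquad\lambda=b^{2q},\qquad\rho_T=b^{s-r}.$$
Appendix D shows that $D\lesssim b^{-d}$ and $\|\partial^{\boldsymbol\alpha}(h_\lambda-h)\|_\infty\le C_1\rho_T$. Choose $L$ by (2.2) with $a=d/(2s+d+d/\gamma)$. Let $\hat c$ be the conditional $(1-\delta)$-quantile of $\max_j\hat G_j$, and reject when
$$\min_j\hat\theta_j<-\hat c/\sqrt T-2C_1\rho_T.\tag{5.1}$$

**Theorem 5.1 (Minimax rate under strong mixing).** Let $\gamma>1$ and $d/(2s+d+d/\gamma)<a^\star(\gamma)$. For each $\delta\in(0,1/2)$ there are $0<c<C<\infty$ such that the following hold.

1. Uniformly over $\mathcal P$, the test (5.1) rejects with probability at most $\delta+o(1)$ under $H_0$, and at least $1-\delta-o(1)$ under $H_1(C\rho_T)$.
2. For large $T$, every test of $H_0$ against $H_1(c\rho_T)$ has worst-case error probabilities over $\mathcal P$ whose sum is at least $\tfrac12+\delta>2\delta$.

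The condition on the exponents holds whenever $\gamma\ge2$ and $s\ge d$. For monotonicity or convexity in one variable and $\gamma\ge2$, it therefore holds for every $s>r$. Assumption 4 is not needed.

Under independence the familiar rate is $(\log T/T)^{(s-r)/(2s+d)}$. Strong mixing can inflate the variance of a local average by a factor $b^{-d/\gamma}$, which changes the exponent. It cannot do so at many locations at once, which is why searching over the region costs no logarithm.

## 6 Conclusion

Under polynomial strong mixing, kernel shape tests remain valid up to the leverage exponent $\min\{(\gamma-1)/(\gamma+1),1/2\}$, and they can fail completely beyond it. The admissible range is wide enough to test an unregularized regression function on a continuum at the minimax rate. We have not settled the boundary case $a=a^\star$ or the behavior of the Wald statistic on growing grids. Theorem 5.1 uses a uniform design, a known smoothness class and a known mixing exponent. Adapting to these features remains open.

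## References

Ahlswede, R. and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015). Some new asymptotic theory for least squares series. *J. Econometrics* 186.

Breunig, C. and X. Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica* 92; arXiv:2006.09587.

Chang, J., X. Chen and M. Wu (2024). Central limit theorems for high dimensional dependent data. *Bernoulli* 30.

Chang, W., A. Kuchibhotla and A. Rinaldo (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. Preprint.

Chen, X. and T. Christensen (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

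Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* 86.

Chetverikov, D. (2019). Testing regression monotonicity in econometric models. *Econometric Theory* 35.

Doukhan, P., P. Massart and E. Rio (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30.

Dümbgen, L. and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Hable, R. (2012). Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivariate Anal.* 106.

Hansen, B. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24.

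Kudo, A. (1963). A multivariate analogue of the one-sided test. *Biometrika* 50.

Künsch, H. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* 17.

Li, J. and Z. Liao (2020). Uniform nonparametric inference for time series. *J. Econometrics* 219.

Merlevède, F., M. Peligrad and S. Utev (1997). Sharp conditions for the CLT of linear processes in a Hilbert space. *J. Theoret. Probab.* 10.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Paparoditis, E. and D. Politis (2001). Tapered block bootstrap. *Biometrika* 88.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Stat.* 1.

Sen, R. (2025). Kernel-based nonparametric tests for shape constraints. arXiv:2510.16745.

Singh, R. and S. Vijaykumar (2023). Kernel ridge regression inference. arXiv:2302.06578.

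Wolak, F. (1989). Testing inequality constraints in linear econometric models. *J. Econometrics* 41.

Zhang, D. and W. B. Wu (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* 45.

# Appendix

## A Technical preliminaries

Write $X\preceq y$ if $X=O_p(y\log^CT)$ for some $C$, and $X\prec y$ if $X=O_p(yT^{-c})$ for some $c>0$. Condition (2.2) implies $\ell(\gamma-1)>a$ and $2\ell>a$. Hence Assumption 3 gives
$$TL^{-1-\gamma}\prec1,\qquad L^2D\prec T,\qquad D^2\prec T,\qquad \eta:=D\sum_{k\ge1}k^{-\gamma}\min\{1,k^2/L^2\}\prec1,\tag{A.1}$$
because $\eta\lesssim DL^{-\min\{\gamma-1,2\}}\log T$.

### A.1 Standard inequalities

Let $X,X'$ take values in a separable Hilbert space and be measurable with respect to $\sigma$-fields with strong-mixing coefficient $\alpha$. Let $Q_X,Q_{X'}$ be the upper quantile functions of their norms. Merlevède, Peligrad and Utev (1997, Lemma 2) bound $|E\langle X,X'\rangle-\langle EX,EX'\rangle|$ by an absolute constant times $\int_0^\alpha Q_XQ_{X'}$. In particular,
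$$|E\langle X,X'\rangle-\langle EX,EX'\rangle|\lesssim\min\{\alpha\|X\|_{L^\infty},\ \alpha^{1/2}\|X\|_{L^2}\}\,\|X'\|_{L^\infty}.\tag{A.2}$$

For a centered Gaussian vector $G\in\mathbb R^n$ with all variances at least $\underline\sigma^2$, Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) states that
$$P(G\le y+\varepsilon\mathbf 1)-P(G\le y)\lesssim\varepsilon\sqrt{\log 2n}\,/\underline\sigma .\tag{A.3}$$

We also use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices.

### A.2 Maximal inequalities under strong mixing

Let $B_1,\dots,B_N$ be centered Hilbert-valued variables with $N\lesssim T/L$. Call them *separated* if they are functions of the data in successive intervals of dates that lie at distance at least $L$ from each other. Let $\mathcal G_i$ be generated by all observations dated at least $L$ before the start of the $i$th interval. Strong-mixing coefficients are unchanged by time reversal, so the next lemma also holds with time reversed.

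**Lemma A.1.** Suppose Assumptions 2 and 3 hold and $(B_i)$ is separated.

1. Let $\|B_i\|\le M$. Let $u_{ij}$, for polynomially many $j$, be $\mathcal G_i$-measurable with values in a fixed subset $\mathcal U$ of the unit ball. If $\sum_i\sup_{u\in\mathcal U}E\langle u,B_i\rangle^2\le V$, then
$$\max_j\Big|\sum_i\langle u_{ij},B_i\rangle\Big|=O_p\big(\sqrt{V\log T}+M\log T\big).$$
2. Let the $B_i$ be self-adjoint operators with $\|B_i\|_{\rm HS}\le M$ and $\sum_i\|EB_i^2\|_{\rm op}\le V$. Then $\max_k\|\sum_{i\le k}B_i\|_{\rm op}$ obeys the same bound.

*Proof.* Take $\beta=\min\{1/M,\sqrt{(\log T)/V}\}$.

*1.* Add the vectors $-u_{ij}$ to the family. Let $S_{ij}=\sum_{k\le i}\langle u_{kj},B_k\rangle$ and $\Phi_i=\sum_je^{\beta S_{ij}}$. The weights $\pi_j=e^{\beta S_{i-1,j}}/\Phi_{i-1}$ are $\mathcal G_i$-measurable. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\frac{\Phi_i}{\Phi_{i-1}}\le\beta\Big\langle\sum_j\pi_ju_{ij},B_i\Big\rangle+\beta^2\Big\langle\sum_j\pi_j\,u_{ij}\otimes u_{ij},\ B_i\otimes B_i\Big\rangle_{\rm HS}.$$
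Both weighted sums have norm at most one. By (A.2), the right side has expectation at most $C\alpha(L)+\beta^2\sup_{u\in\mathcal U}E\langle u,B_i\rangle^2$. Summing over $i$ and using $N\alpha(L)\lesssim1$ gives $\beta E\max_jS_{Nj}\lesssim\log T+\beta^2V$.

*2.* Put $\Phi(S)=T+\operatorname{tr}(\cosh\beta S-I)$. For $\|B\|_{\rm HS}\le M$, Golden–Thompson and $e^{\pm\beta B}\le I\pm\beta B+\beta^2B^2$ give
$$\Phi(S+B)\le\Phi(S)+\beta\langle\sinh\beta S,B\rangle_{\rm HS}+\beta^2\langle\cosh\beta S-I,B^2\rangle_{\rm HS}+1.$$
This holds for matrices and extends by continuity in the Hilbert–Schmidt norm. The operator $\cosh\beta S-I$ is positive with trace at most $\Phi(S)$. Also $\|\sinh\beta S\|_{\rm HS}\le\Phi(S)$, because $\sinh^2=2(\cosh-1)+(\cosh-1)^2$.

Stop the partial sums when their operator norm first exceeds $x$. The event of not having stopped before step $i$ belongs to $\mathcal G_i$. Dividing the display by $\Phi(S)$ and applying (A.2), the expected increment of $\log\Phi$ at step $i$ is at most $C\alpha(L)+\beta^2\|EB_i^2\|_{\rm op}+1/T$. Since $\beta\|S\|_{\rm op}\le\log2\Phi(S)$, the probability of stopping is $\lesssim(\log T+\beta^2V)/(\beta x)$. ∎

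### A.3 A process with one persistent regime

**Lemma A.2.** Let $P$ be a law and $\mathcal E$ an event of sufficiently small probability $p>0$. Put $m=\gamma^{-1}(c_\alpha/2p)^{1/\gamma}\ge1$, and let $\varrho=1/m$ on $\mathcal E$ and $\varrho=1$ elsewhere. Consider the Markov chain that, from state $z$, makes a fresh draw from $\nu=\varrho P/\int\varrho\,dP$ with probability $\varrho(z)$ and otherwise stays at $z$. Then $P$ is stationary, and the stationary chain has the following properties.

1. It satisfies $\alpha(k)\le c_\alpha k^{-\gamma}$.
2. At each date, a fresh draw landing in $\mathcal E$ occurs with probability $p/m$.
3. Every bounded function of the state has nonnegative autocovariances.

*Proof.* The transition operator $\mathsf P$ satisfies
$$\int f\,\mathsf Pg\,dP=\int(1-\varrho)fg\,dP+\frac{\int\varrho f\,dP\int\varrho g\,dP}{\int\varrho\,dP}.$$
It is thus self-adjoint and positive on $L^2(P)$, which gives stationarity and Part 3. Part 2 follows from $\nu(\mathcal E)\int\varrho\,dP=p/m$.

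For Part 1, start a second copy at date zero from an independent draw of $P$. Drive both copies by the same fresh draws and the same uniform variables, refreshing a copy when the uniform variable is at most its value of $\varrho$. The copies merge at date one if both start outside $\mathcal E$. In any case they have merged once a uniform variable falls below $1/m$. The second copy is independent of the past of the first, so
$$\alpha(k)\le2pe^{-k/m}\le2p(\gamma m/k)^\gamma=c_\alpha k^{-\gamma}.\qquad∎$$

## B Proofs for Section 3

By rescaling $Y_t$ and each $\phi_j$, we may assume $R=1$ and $\tau_j=1$. Then $v_j=\Sigma_\lambda^{-1/2}\phi_j$ has norm at most one, and $\Omega_{jj}\le1$. Define
$$z_t=\Sigma_\lambda^{-1/2}\psi_t,\qquad\xi_t=e_tz_t-E\,e_tz_t,\qquad A_t=z_t\otimes z_t-E\,z_t\otimes z_t .$$
Let $\bar\xi$ and $\Delta$ be the sample means of $\xi_t$ and $A_t$. Since $E\,e_t\psi_t=\lambda h_\lambda$, we have $g_{t,j}=\langle v_j,\xi_t\rangle$ and
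$$\hat\theta_j-\theta_j=\langle v_j,w\rangle,\qquad w:=\Sigma_\lambda^{1/2}(\hat h-h_\lambda)=(I+\Delta)^{-1}\bar\xi=\bar\xi-\Delta\bar\xi+\Delta^2w.\tag{B.1}$$
From $\|z_t\|^2\le D$ and $E\,z_t\otimes z_t\le I$,
$$\|\xi_t\|\le2\sqrt D,\qquad E\,\xi_t\otimes\xi_t\le I,\qquad\|A_t\|_{\rm HS}\le2D,\qquad EA_t^2\le DI.\tag{B.2}$$

Divide the dates into consecutive intervals $I_1,\dots,I_N$ of length $L$, the last possibly shorter. Let $\Xi_i$ and $\mathsf A_i$ be the sums of $\xi_t$ and $A_t$ over $I_i$, with $\mathsf A_0=\mathsf A_{N+1}=0$. The even and odd subsequences are separated, and we apply Lemma A.1 to each. By (B.2), Cauchy–Schwarz and (A.2),
$$E\,\Xi_i\otimes\Xi_i\le L^2I,\qquad E\mathsf A_i^2\le L^2DI,\qquad E\|\Xi_i\|^2\lesssim LD,\qquad E\|\mathsf A_i\|_{\rm HS}^2\lesssim LD^2.$$
As $\|\Xi_i\|\le2L\sqrt D\lesssim\sqrt T$, Lemma A.1(1) gives
$$\max_j\Big|\sum_i\langle u_{ij},\Xi_i\rangle\Big|\preceq\sqrt{TL}.\tag{B.3}$$
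This holds for any polynomially large family in the unit ball such that every $u_{ij}$ depends only on $I_1,\dots,I_{i-2}$. It also holds if every $u_{ij}$ depends only on $I_{i+2},\dots,I_N$.

### Proof of Proposition 3.1

*Step 1: the cubic term.* Lemma A.1(2), with $V\lesssim TLD$ and $M=2LD$, gives
$$\max_k\Big\|\sum_{i\le k}\mathsf A_i\Big\|_{\rm op}=O_p(\sqrt{TLD}\,\log T).\tag{B.4}$$
Also $E\|\bar\xi\|^2\lesssim D/T$ by (A.2). Therefore
$$\|\Delta\|_{\rm op}\preceq\sqrt{LD/T}\prec1,\qquad\|w\|\preceq\sqrt{D/T}.\tag{B.5}$$
By (A.1), $\sqrt T\|\Delta^2w\|\preceq(L^2D/T)^{1/2}(D^2/T)^{1/2}\prec1$. In view of (B.1), it remains to show that
$$T^2\max_j|\langle v_j,\Delta\bar\xi\rangle|=\max_j\Big|\sum_{i,k}\langle\mathsf A_kv_j,\Xi_i\rangle\Big|\prec T^{3/2}.$$

*Step 2: distant blocks.* Put $H=\sqrt{TLD}\log^2T$. Let $u_{ij}=H^{-1}\sum_{k\le i-2}\mathsf A_kv_j$ if this vector has norm at most one, and $u_{ij}=0$ otherwise. By (B.4), with probability tending to one no vector is set to zero. By (B.3), the terms with $k\le i-2$ contribute
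$$\preceq H\sqrt{TL}\preceq TL\sqrt D\prec T^{3/2}.$$
The terms with $k\ge i+2$ obey the same bound by the reversed form of (B.3).

*Step 3: neighboring blocks.* The remaining terms equal $\langle v_j,\sum_iP_i\rangle$, where $P_i=(\mathsf A_{i-1}+\mathsf A_i+\mathsf A_{i+1})\Xi_i$. We have $\|P_i\|^2\lesssim L^4D^3$ and $E\|P_i\|^2\lesssim L^2D\cdot LD^2$. For $k\ge4$, the dates entering $P_i$ and $P_{i+k}$ are at least $(k-3)L$ apart. Thus (A.2) gives
$$E\Big\|\sum_i(P_i-EP_i)\Big\|^2\lesssim N(L^3+L^{4-\gamma})D^3\lesssim T(L^2D)D^2\prec T^3.$$

For the mean, $E\|A_0v_j\|^2\le D$, so the second bound in (A.2) gives $|E\langle A_0v_j,\xi_k\rangle|\lesssim D(1+|k|)^{-\gamma/2}$. Summing over $|k|<2L$,
$$\max_j\Big|\sum_iE\langle v_j,P_i\rangle\Big|\lesssim TDL^{(1-\gamma/2)_+}\log T.$$
For $\gamma\ge2$ this is $\prec T^{3/2}$ because $D^2\prec T$. For $\gamma<2$, use $DL^{1-\gamma/2}=(DL^{1-\gamma})^{1/2}(DL)^{1/2}\prec\sqrt T$. ∎

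### Proof of Proposition 3.2

*Step 1: tapered sums.* For finitely supported weights $(c_t)$,
$$\operatorname{Cov}\Big(\sum_tc_tg_t\Big)=\Omega\sum_tc_t^2-\frac12\sum_{k\ne0}E[g_0g_k^\top]\sum_t(c_t-c_{t+k})^2 .$$
The entries of $E\,g_0g_k^\top$ are $O(D|k|^{-\gamma})$. Let $c$ be a sum of $p$ consecutive functions $\chi(\cdot-u-iL)$. Then $|c_t-c_{t+k}|\le\min\{1,|k|/L\}$, and this difference is nonzero for $O(pL)$ values of $t$. Hence, entrywise,
$$\operatorname{Cov}\Big(\sum_tc_tg_t\Big)=\Omega\sum_tc_t^2+O(pL\eta),\qquad\sum_tc_t^2=pL+O(L).\tag{B.6}$$

*Step 2: population scores.* Let $\tilde\Omega$ be (2.1) computed from $g_t$, and note that $\sum\chi^2\asymp L$. The $O(L)$ windows cut by the ends of the sample contribute $O(L^2D/T)$ to each entry. By (B.6), the other windows contribute a matrix with mean $\Omega+O(\eta+L/T)$.

For these windows put $S_u=\sum_t\chi(t-u)\xi_t$. Sum the operators $S_u\otimes S_u/(T\sum\chi^2)$ over groups of $L$ consecutive values of $u$, and call the sums $C_i$. Then $\|C_i\|_{\rm HS}\lesssim M':=L^2D/T$. By (B.6) and Cauchy–Schwarz, $E|\langle v_j\otimes v_k,C_i\rangle_{\rm HS}|\lesssim L/T$, so the second moment of this variable is $\lesssim M'L/T$.

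The variables $C_i-EC_i$ are separated within each residue class modulo four. Lemma A.1(1), with $\mathcal U=\{v_j\otimes v_k\}$ and $V\lesssim M'$, bounds the largest centered entry by $\preceq\sqrt{M'}$. Thus $\max_{j,k}|\tilde\Omega_{jk}-\Omega_{jk}|\prec1$.

*Step 3: fitted payoffs.* Let $t\in I_k$. The blocks with $|i-k|\le1$ contribute at most $6LD/T$ to $|\langle z_t,\bar\xi\rangle|$. For the other blocks, apply (B.3) to the families $D^{-1/2}z_t\mathbf 1\{i\ge k+2\}$ and $D^{-1/2}z_t\mathbf 1\{i\le k-2\}$, indexed by $t$. This gives $\max_t|\langle z_t,\bar\xi\rangle|\preceq\sqrt{LD/T}$. Since $w=\bar\xi-\Delta w$ and $\sqrt D\|w\|\prec1$, (B.5) yields
$$\max_t|\langle z_t,w\rangle|\preceq\sqrt{LD/T}.\tag{B.7}$$

*Step 4: feasible scores.* With $\hat v_j=(I+\Delta)^{-1}v_j$,
$$\hat g_{t,j}-g_{t,j}=\langle\hat v_j-v_j,\xi_t\rangle-\langle z_t,w\rangle\langle\hat v_j,z_t\rangle-\langle\hat v_j,\lambda\Sigma_\lambda^{-1}w\rangle.\tag{B.8}$$
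Write $\|y\|_T^2=T^{-1}\sum_ty_t^2$. When $\|\Delta\|_{\rm op}\le1/2$, both $\|\langle u,z_\cdot\rangle\|_T$ and $\|\langle u,\xi_\cdot\rangle\|_T$ are at most $3\|u\|$ for every $u$. By (B.5) and (B.7),
$$\max_j\|\hat g_{\cdot,j}-g_{\cdot,j}\|_T\lesssim\|\Delta\|_{\rm op}+\max_t|\langle z_t,w\rangle|+\|w\|\preceq\sqrt{LD/T}.$$
Formula (2.1) is the Gram matrix of the score sequences in a positive semidefinite bilinear form. By Young's convolution inequality, the associated seminorm is $\lesssim\sqrt L\|\cdot\|_T$. In this seminorm the differences are $\preceq L\sqrt{D/T}\prec1$, and the population scores are uniformly $O_p(1)$ by Step 2. Cauchy–Schwarz gives $\max_{j,k}|\hat\Omega_{jk}-\tilde\Omega_{jk}|\prec1$. ∎

### Proof of Theorem 3.3

The relation $\approx$ is transitive, and it is unaffected by perturbations whose largest coordinate in absolute value is $\prec1$. By Proposition 3.1 we may replace $U$ by $T^{-1/2}\sum_tg_t$.

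*Step 1: tapered blocking.* The functions $\chi_i=\chi(\cdot-iL)$ sum to one. Let $K=\lceil T^{c'}\rceil$, with $c'>0$ small enough that $M:=2KL\sqrt{D/T}\prec1$. For $1\le m\le N':=\lfloor T/(KL)\rfloor-1$, put
$$B_m=T^{-1/2}\sum_t\ \sum_{i=(m-1)K+1}^{mK-2}\chi_i(t)\xi_t,\qquad B_m'=T^{-1/2}\sum_t(\chi_{mK-1}+\chi_{mK})(t)\,\xi_t .$$
For large $T$, each sequence is separated and bounded by $M$. Their total differs from $T^{-1/2}\sum_{t\le T}\xi_t$ by $O(M)$ in norm. By (B.6), $\sum_m\max_jE\langle v_j,B_m'\rangle^2\lesssim1/K$. Lemma A.1(1) then gives $\max_j|\sum_m\langle v_j,B_m'\rangle|\prec1$.

It remains to treat $\sum_mb_m$, where $b_m=(\langle v_j,B_m\rangle)_{j\le n}$. By (B.6),
$$Eb_{m,j}^2\lesssim KL/T,\qquad\sum_m\operatorname{Cov}(b_m)=\Omega+O(1/K+\eta+KL/T)\quad\text{entrywise}.\tag{B.9}$$

*Step 2: smoothing.* Fix $y\in\mathbb R^n$. Let $\varepsilon=T^{-c}$ and $\beta=\varepsilon^{-1}\log2n$, with $c>0$ small. Define
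$$F(x)=\beta^{-1}\log\sum_je^{\beta(x_j-y_j)},\qquad\pi_j(x)=\partial_jF(x),\qquad f=\vartheta(F/\varepsilon),$$
where $\vartheta$ is a fixed smooth nonincreasing function, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Then
$$\mathbf 1\{x\le y\}\le f(x)\le\mathbf 1\{x\le y+2\varepsilon\mathbf 1\},\qquad\sum_j|\partial_jf|\lesssim\beta,\qquad\sum_{j,k}|\partial_{jk}f|\lesssim\beta^2 .$$
The $k$th derivative of $F$ at $x$ in a direction $u$ is $\beta^{k-1}$ times the $k$th cumulant of $(u_j)$ under the probability weights $\pi_j(x)$. The third derivative of $f$ in that direction is therefore $O(\beta^3\sum_j\pi_j(x)|u_j|^3)$. If $\beta\|u\|_\infty\le1$, the weights change by a factor of at most $e^2$ between $x$ and $x+u$. In that case the remainder in the second-order Taylor expansion of $f(x+u)$ is
$$O\Big(\beta^3\|u\|_\infty\sum_j\pi_j(x)u_j^2\Big).\tag{B.10}$$
For arbitrary $u$ it is $O(\beta^3\|u\|_\infty^3)$.

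*Step 3: replacement.* Let $G_m\sim N(0,\operatorname{Cov}b_m)$ be independent of each other and of the data. Put $X_m=\sum_{k<m}b_k+\sum_{k>m}G_k$, and expand $f(X_m+b_m)$ and $f(X_m+G_m)$ at $X_m$. We take $c$ small enough that $\beta M\le1$. Given the Gaussian vectors, the elements
$$\sum_j\partial_jf(X_m)v_j,\qquad\sum_{j,k}\partial_{jk}f(X_m)\,v_j\otimes v_k,\qquad\sum_j\pi_j(X_m)\,v_j\otimes v_j$$
are $\mathcal G_m$-measurable. Their Hilbert norms are $O(\beta)$, $O(\beta^2)$ and at most one. Apply (A.2), pairing the first with $B_m$ and the other two with $B_m\otimes B_m$.

The expected first- and second-order terms of the two expansions then agree up to $O(\alpha(L))$. By (B.9) and (B.10), the expected absolute remainder for $b_m$ is $O(\beta^3MKL/T+\alpha(L))$. That for $G_m$ is $O(\beta^3(KL\log T/T)^{3/2})$. Summing over $m$,
$$\Big|Ef\Big(\sum_mb_m\Big)-Ef\Big(\sum_mG_m\Big)\Big|\lesssim N'\alpha(L)+\beta^3M\log^{3/2}T .$$
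For small $c$ this tends to zero, uniformly in $y$.

*Step 4: comparison of Gaussian laws.* For independent centered Gaussian vectors $G',G''$, differentiate $Ef(\sqrt uG'+\sqrt{1-u}\,G'')$ in $u$ and integrate by parts. This gives
$$|Ef(G')-Ef(G'')|\lesssim\beta^2\max_{j,k}|\operatorname{Cov}(G')_{jk}-\operatorname{Cov}(G'')_{jk}| .$$
With (B.9) we obtain $U\approx G$, and with Proposition 3.2 we obtain $\hat G\approx G$. Replacing $\phi_j$ by $-\phi_j$ gives $-U\approx G$. Under Assumption 4 the normalized variances are bounded below, and (A.3) removes the shift $T^{-c}\tau$. ∎

## C Proofs for Section 4

### Proof of Theorem 4.1

Both statistics are invariant under positive rescaling of the coordinates, so take $\sigma_j=1$.

*1.* It suffices to argue along subsequences on which $\Omega\to\Omega_\infty$, which is positive definite. Theorem 3.3 and Proposition 3.2 give $U\Rightarrow N(0,\Omega_\infty)$ and $\hat\Omega\to_p\Omega_\infty$.

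The function $\Psi(x,V)=\min_{y\ge0}(x-y)^\top V^{-1}(x-y)$ is jointly continuous for $V$ positive definite, so $\Psi(U,\hat\Omega)\Rightarrow\bar\chi^2(\Omega_\infty)$. The limit is a mixture of chi-square laws with mass at most $1/2$ at zero. Its distribution function is continuous and strictly increasing on $(0,\infty)$, so the estimated critical value converges to its $(1-\delta)$-quantile.

Now $W_T=\Psi(U+\sqrt T\theta,\hat\Omega)$. For $\theta\ge0$ this is at most $\Psi(U,\hat\Omega)$, with equality at $\theta=0$. If $\min_j\sqrt T\theta_j\to-\infty$, then $W_T\to_p\infty$ because $U$ is tight.

*2.* We have $\max_j|\hat\sigma_j-1|\prec1$, while $\max_j|U_j|$ and $\max_j|\hat G_j|$ are $\preceq1$. Division by $\hat\sigma_j$ thus changes each maximum by $\prec1$. By Theorem 3.3 and (A.3), the distribution function of $\max_j(-U_j/\hat\sigma_j)$ and the conditional distribution function of $\max_j\hat G_j/\hat\sigma_j$ are uniformly within $o_p(1)$ of the continuous distribution function of $\max_jG_j$.

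For each small $\varepsilon>0$, the critical value therefore lies between the $(1-\delta\pm\varepsilon)$-quantiles of $\max_jG_j$ with probability tending to one. The size claims follow, since $M_T\le\max_j(-U_j/\hat\sigma_j)$ for $\theta\ge0$, with equality at $\theta=0$. By a union bound, the critical value is at most $\sqrt{2\log(n/\delta)}$. At the coordinate with the largest violation $U_j=O_p(1)$, which gives the power claim.

*3.* The Gaussian limit of $U$ does not involve the covariance estimator, so it holds with $a=0$ and any auxiliary $\ell$ in (2.2). We need only check consistency of the Bartlett estimator.

In the normalization of Appendix B the scores are bounded. By (A.2), a sample autocovariance at lag $k$ has variance $O((k+1)/T)$. The estimator based on $g_t$ thus has stochastic error $O_p(L^{3/2}/\sqrt T)$ and bias $O(\sum_kk^{-\gamma}\min\{1,k/L\})$. Both tend to zero. By (A.2) again, $\|\Delta\|_{\rm HS}$ and $\|w\|$ are $O_p(T^{-1/2})$. By (B.8), passing to $\hat g_t$ costs $O_p(L/\sqrt T)$. ∎

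### Proof of Theorem 4.2

*Step 1: the variance estimator for i.i.d. data.* The feasible scores sum to zero. For i.i.d. data they are exchangeable given the unordered sample, so their conditional cross moments are nonpositive. Parzen and Bartlett weights are nonnegative, equal one at lag zero, and give $\hat\Omega\ge0$. Hence the conditional mean of $\hat\Omega$ is at most $\|\hat g\|_T^2$. For any bandwidth,
$$\|\hat g\|_T=O_p(1)\quad\text{implies}\quad\hat\Omega=O_p(1).\tag{C.1}$$

*Step 2: the case $a>(\gamma-1)/(\gamma+1)$.* Choose $a'\in[0,a]$ with $\frac{\gamma-1}{\gamma+1}<a'<\frac\gamma{\gamma+1}$, and put
$$J=T^{a'},\qquad p=\frac{T^{-\gamma/(\gamma+1)}}{\log T},\qquad\varepsilon=\frac{p\sqrt J}{1-p}.$$
Then $pJ\to0$, $\varepsilon\to0$ and $\varepsilon\sqrt T\to\infty$.

Take $\psi_t$ parallel to $\phi_1$ and identify it with a scalar. On an event $\mathcal E$ of probability $p$, let $\psi=\sqrt{\lambda J}$ and $Y=1$. Otherwise let $\psi=\sqrt\lambda$, and let $Y\in\{-1,1\}$ have mean $-\varepsilon$. Generate the process by Lemma A.2. Then $\mu=0$, so $\theta=0$ and we may take $R=1$ and $D=J$. By Lemma A.2(3),
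$$\sigma^2/\|\Sigma_\lambda^{-1/2}\phi_1\|^2\ge\Sigma/(\Sigma+\lambda)\to1/2,$$
so Assumption 4 holds.

The probability that the sample visits $\mathcal E$ is at most $p+Tp/m\lesssim p+Tp^{1+1/\gamma}\to0$. Given no visit, the sample is i.i.d. with $\psi_t=\sqrt\lambda$ and $EY_t=-\varepsilon$. Under this i.i.d. law one may take $D=1$, and $\sqrt T\theta/\sigma=-\varepsilon\sqrt{T/(1-\varepsilon^2)}\to-\infty$. Up to a common positive factor, $\hat\theta=\bar Y$ and $\hat g_t=Y_t-\bar Y$. By (C.1), the test rejects with probability tending to one.

*Step 3: the case $a>1/2$.* Let $J=\lfloor T^{a'}\rfloor$ with $1/2<a'<\min\{a,1\}$. Choose orthonormal $f_1,\dots,f_J$ such that $v=J^{-1/2}\sum_xf_x$ is a positive multiple of $\phi_1$. Let $X_t$ be uniform on $\{1,\dots,J\}$. Independently, let $(V_t,Y_t)$ equal $(1,\frac12)$ or $(\frac12,-1)$ with equal probabilities. Take i.i.d. data with $\psi_t=\sqrt{\lambda J}\,V_tf_{X_t}$.

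Since $EVY=0$, we have $\mu=0$ and $\theta=0$. Rescale $\phi_1$ so that $\Sigma_\lambda^{-1/2}\phi_1=v$. With $\omega=1+EV^2=13/8$, the quantities of Appendix B are $z_t=\sqrt{J/\omega}\,V_tf_{X_t}$ and $g_t=V_tY_t/\sqrt\omega$. Thus $D=J$ and $R=1$ are admissible, $\sigma^2=1/(4\omega)$, and Assumption 4 holds.

We use (B.1). The linear term is $O_p(T^{-1/2})$. The operator $\Delta$ is diagonal, and Bernstein's inequality gives $\|\Delta\|_{\rm op}=O_p(\sqrt{J\log T/T})$. Hence $\|\Delta^2w\|=O_p((J/T)^{3/2}\log T)=o_p(J/T)$.

The quadratic term $\langle v,\Delta\bar\xi\rangle=T^{-2}\sum_{t,u}\langle A_tv,\xi_u\rangle$ has mean
$$T^{-1}E\big[Y_0\langle v,z_0\rangle\|z_0\|^2\big]=\frac{J\,EV^3Y}{T\omega^{3/2}}=\frac{3J}{16\,T\omega^{3/2}} .$$
Its terms with $t=u$ contribute variance $O(J^2/T^3)$. Those with $t\ne u$ form a degenerate U-statistic, with variance $\lesssim T^{-2}E\langle A_1v,\xi_2\rangle^2\le J/T^2$ by (B.2). Consequently
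$$\sqrt T\hat\theta=O_p(1)-\Big(\frac3{16\,\omega^{3/2}}+o_p(1)\Big)\frac J{\sqrt T}\ \to_p\ -\infty .$$

Each fitted payoff is $V_t\sum V_uY_u/(\sum V_u^2+T/J)$, with sums over $\{u:X_u=X_t\}$, so it is at most two in absolute value. Hence $|\hat e_t|\le3$. The score $\hat g_t$ is $\hat e_t\langle(I+\Delta)^{-1}v,z_t\rangle$ minus its sample mean, so $\|\hat g\|_T=O_p(1)$. Now (C.1) completes the proof. ∎

## D Proof of Theorem 5.1

*Step 1: bias.* The Fourier coefficients of $h_\lambda$ are $h_k/(1+\lambda+\lambda|2\pi k|^{2q})$. Let $\mathsf K$ be the function on $\mathbb R^d$ with Fourier transform $u\mapsto(1+|u|^{2q})^{-1}$. All derivatives of this transform are integrable, so $\mathsf K$ is bounded and decays faster than any power. It integrates to one, and its moments of orders $1,\dots,2q-1$ vanish.

We have $h_\lambda=(1+\lambda)^{-1}\mathsf K_{b'}*h$, where $b'=b(1+\lambda)^{-1/(2q)}$ and $\mathsf K_{b'}=b'^{-d}\mathsf K(\cdot/b')$. Taylor's formula gives $\|\partial^{\boldsymbol\alpha}(h_\lambda-h)\|_\infty\le C_1b^{s-r}$ for some $C_1>0$. We may take $R=1+\|\mathsf K\|_{L^1}$.

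*Step 2: leverage.* For $|\boldsymbol\beta|\le r+1$, let $\phi^{(\boldsymbol\beta)}(x)$ represent $f\mapsto\partial^{\boldsymbol\beta}f(x)$, and put $y_x=b^{|\boldsymbol\beta|+d/2}\Sigma_\lambda^{-1/2}\phi^{(\boldsymbol\beta)}(x)$. We have $\langle f,\Sigma_\lambda f\rangle\ge\sum_k(1+|2\pi bk|^{2q})|f_k|^2$. The numbers $|2\pi bk|^{2|\boldsymbol\beta|}/(1+|2\pi bk|^{2q})$ are at most one and have sum $O(b^{-d})$. Cauchy–Schwarz and Parseval's identity therefore give
$$\|y_x\|\lesssim1,\qquad\int y_x\otimes y_x\,dx\le b^dI.\tag{D.1}$$
Taking $\boldsymbol\beta=0$ shows that we may choose $D\asymp b^{-d}$. Assumptions 1–3 thus hold uniformly over $\mathcal P$.

*Step 3: the Gaussian maximum.* Let $Q=\sum_kE\,\xi_0\otimes\xi_k$, a positive operator, with $\xi_t=e_tz_t-Ee_tz_t$. For an orthogonal projection $\Pi$ of rank $m$, we have $E\|\Pi\xi_0\|^2\lesssim m$. With (A.2), this gives
$$\operatorname{tr}(\Pi Q)\lesssim\sum_{k\ge1}\min\{m,Dk^{-\gamma}\}\lesssim\min\{D,\ m(D/m)^{1/\gamma}\}.$$
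So $Q$ is trace class and its $m$th eigenvalue is $\lesssim(D/m)^{1/\gamma}$. For a fixed integer $p>\max\{\gamma,d\}$, it follows that $\operatorname{tr}Q^p\lesssim D^{p/\gamma}$.

Let $\mathbb G\sim N(0,Q)$ in $\mathcal H$. Jensen's inequality gives $\langle y,Qy\rangle^p\le\|y\|^{2p-2}\langle y,Q^py\rangle$. By (D.1),
$$b^{-d}\int E\langle y_x,\mathbb G\rangle^{2p}\,dx\lesssim\operatorname{tr}Q^p\lesssim b^{-dp/\gamma}.$$
The vector $G$ has the law of the $C^1$ function $\Gamma=\partial^{\boldsymbol\alpha}(\Sigma_\lambda^{-1/2}\mathbb G)$ evaluated on the grid. The Sobolev embedding $W^{1,2p}\subset L^\infty$, applied on cubes of side $b$, gives
$$\|\Gamma\|_\infty^{2p}\lesssim b^{-d}\int\big(|\Gamma|^{2p}+|b\nabla\Gamma|^{2p}\big).$$
Combining the last two displays,
$$E\max_j|G_j|\lesssim b^{-r-d/2-d/(2\gamma)}=\sqrt T\rho_T.\tag{D.2}$$
By (D.1) and (D.2), also $\max_j\tau_j\lesssim\sqrt T\rho_T$.

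*Step 4: size and power.* Let $c(u)$ be the $(1-u)$-quantile of $\max_jG_j$, and fix $\delta'\in(\delta,1)$. The shifts in Theorem 3.3 are $o(\sqrt T\rho_T)$. Since $\hat G\approx G$, with probability tending to one,
$$c(\delta')-\tfrac12C_1\sqrt T\rho_T\ \le\ \hat c\ \le\ c(\delta/2)+\sqrt T\rho_T\ \lesssim\ \sqrt T\rho_T .$$

Under $H_0$ we have $\theta_j\ge-C_1\rho_T$. On the event above, rejection then implies $\max_j(-U_j)>c(\delta')+\frac12C_1\sqrt T\rho_T$. As $-U\approx G$, this has probability at most $\delta'+o(1)$. Let $\delta'\downarrow\delta$.

Under $H_1(C\rho_T)$, the bias bound and Hölder continuity give a grid point with $\theta_j\le-(C-C_2)\rho_T$, where $C_2$ does not depend on $C$. Here we used $T^{-\min\{s-r,1\}}\le\rho_T$. By $U\approx G$ and (D.2), there is $C_3$ such that $U_j\le C_3\sqrt T\rho_T$ with probability at least $1-\delta-o(1)$. For large $C$ this forces rejection, which proves Part 1.

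*Step 5: lower bound.* Let $x_0$ be the center of $\mathcal Z$. Take a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ with $\partial^{\boldsymbol\alpha}\varphi(0)=-1$. Set
$$h^{(0)}=0,\qquad h^{(1)}(x)=c\,b^s\varphi((x-x_0)/b).$$
For small $c$, both functions lie in the Hölder ball and are bounded by $1/2$. They satisfy $H_0$ and $H_1(c\rho_T)$, respectively.

For each function, let $X$ be uniform and let $Y\in\{-1,1\}$ have that conditional mean. Apply Lemma A.2 with $\mathcal E$ the event that $X$ lies in the cube of side $b$ centered at $x_0$. This event has probability $b^d$, so the holding time is $m\asymp b^{-d/\gamma}$. Both processes belong to $\mathcal P$.

Reveal the dates of the fresh draws in addition to the sample. These dates and the covariates have the same joint law under both processes. Given them, the initial and freshly drawn responses are independent, and their laws differ only on $\mathcal E$. Each such draw contributes $O(c^2b^{2s})$ to the Kullback–Leibler divergence. By Lemma A.2(2), their expected number is at most $b^d+Tb^d/m$. The divergence between the two sample laws is therefore
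$$\lesssim c^2b^{2s}\big(b^d+Tb^{d+d/\gamma}\big)\lesssim c^2 .$$
By Pinsker's inequality, the two error probabilities of any test sum to at least $1-O(c)$. This is at least $\frac12+\delta$ for small $c$, which proves Part 2. ∎
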